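# One Missing Precondition Can Make Learning to Plan Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Stern and Juba showed that polynomially many successful trajectories suffice to plan safely, on most problems, without an action model. In this paper we ask whether their result can be made efficient from end to end in domains where planning itself is easy. Assuming that one-way functions exist, it cannot. Our domains consist of copies of one finite machine, independent except for a single precondition. The planner is told everything else about the model and sees only shortest plans. Still, for every constant $\gamma>0$, a suitable machine and demonstrator hold every polynomial-time planner to success probability $\gamma+o(1)$, and every safe polynomial-time planner to $o(1)$. For reversible machines whose transitions are all demonstrated, we find the exact threshold under the same assumption. For any fixed pattern of missing preconditions between machines, it is the fraction of vertex orderings of the pattern that are topological. For one missing precondition, this is $1/2$.

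## 1 Introduction

A classical planner needs a model of the agent's actions, and such models are rarely complete. Stern and Juba [2017] showed that successful trajectories can take the place of the model. Their *conservative planner* treats every fact that held whenever an action was observed as a precondition of that action, and passes the resulting model to a classical planner. Its plans never fail, and polynomially many trajectories let it solve most new problems. Every step takes polynomial time except the call to the classical planner.

Some cost in that step is expected, since planning is PSPACE-complete [Bylander, 1994]. One might hope that this is the only obstacle. Where planning with the true model is easy, some learner, perhaps a cleverer or less cautious one, should then be efficient throughout.

In this work we show that this hope fails if one-way functions exist, and we measure by how much. We consider domains made of many machines of constant size. The machines are independent except for a constant number of unknown preconditions, each of which makes an action of one machine depend on another machine. These dependencies form a directed graph $H$. Given the true model, shortest plans can be found in linear time.

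Let $\rho(H)$ be the fraction of the vertex orderings of $H$ that are topological. The table gives the supremum of the success probabilities that polynomial-time planning can guarantee over all fixed machine sizes. It assumes that one-way functions exist and that the trajectories exhibit every transition of every machine.

| Missing preconditions | Reversible machines | Arbitrary machines |
|---|---|---|
| One | $1/2$ | $0$ |
| A chain of $k$ | $1/(k+1)!$ | $0$ |
| A pattern with a cycle | $0$ | $0$ |
| Any fixed $H$ with an arc | $\rho(H)$ | $0$ |

With unlimited time, the conservative planner makes every entry $1$. Our lower bounds hold for all polynomial-time planners, whether or not they are safe or learn a model. They also hold when every demonstration is a shortest plan computed in polynomial time, although the choice among shortest plans is adversarial. Declining to answer does not help, since the bounds also apply, up to an additive $o(1)$, to the answers that a planner does give.

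Earlier lower bounds for safe action model learning concern the number of trajectories in richer formalisms [Mordoch et al., 2024]. Ours concern time, in the original fully observable SAS$^+$ setting. We also show that one-way functions are necessary for hardness on efficiently generated instances, and that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ suffices for the same thresholds under arbitrary distributions.

## 2 Problem Definition

We use the SAS$^+$ formalism [Bäckström and Nebel, 1995]. A domain has finite-valued variables $\mathcal X$ and actions $A$, whose preconditions and effects are partial assignments. A problem is an initial state $s_{\mathcal I}$ and a partial assignment $s_{\mathcal G}$. A plan is *valid* if it can be executed from $s_{\mathcal I}$ and ends in a state satisfying $s_{\mathcal G}$. Its *trajectory* lists all the states and actions of the execution.

**Definition 1 (Machine).** A machine is a SAS$^+$ domain with a set of *legal* states that is closed under its actions. A *local transition* is a legal state together with an action applicable in it. The machine is *reversible* if its local transitions make the legal states strongly connected. A *nominal domain* $\mathcal D$ is a disjoint union of machines.

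We write $N$ for the number of machines. Initial states are always legal in every machine.

**Definition 2 (Link).** A link from machine $u$ to another machine $v$ is an additional precondition on an action of $u$, requiring one variable of $v$ to have a given value. Adding a set $E$ of links to $\mathcal D$ gives the domain $\mathcal D+E$.

The true domain will be $\mathcal D+E$ for an unknown $E$. A plan that is valid in $\mathcal D+E$ is also valid in $\mathcal D$.

**Definition 3 (Shape).** Let $H$ be a loopless directed graph with $h$ vertices and at least one arc. A set $E$ has shape $H$ if, for some injection $\varphi$ from the vertices to the machines, it consists of one link from $\varphi(i)$ to $\varphi(j)$ for each arc $(i,j)$. We let $\rho(H)$ be the fraction of the $h!$ vertex orderings in which $j$ precedes $i$ for every arc $(i,j)$.

Suppose that $H$ and the machine size are fixed and $E$ is known. Breadth-first search, run once on the $h$ linked machines together and once on each other machine, then finds a shortest plan in time $O(N)$.

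In the learning task, a planner receives $m$ triples $\langle s_{\mathcal I},s_{\mathcal G},T\rangle$ drawn independently from a distribution $D$, where $T$ solves the problem in the true domain. It then receives the problem of a fresh triple, and either returns a plan or declines.

The conservative planner builds a *compiled problem* from the observed actions. The preconditions of an action are the assignments common to its observed pre-states, and its effects are the observed changes. Whenever a compiled action is applicable, so is the true action, with the same result [Stern and Juba, 2017, Theorem 1]. We use the completeness guarantee in the form

$$\Pr[\text{the plan of the fresh triple does not solve the compiled problem}]\le\frac{|A|(|\mathcal X|+1)}{m+1}.\tag{1}$$

This follows from the standard mistake-bound argument. Add $m+1$ trajectories one at a time. Each one that the current compiled model rejects introduces an action or deletes a learned precondition, which can happen at most $|A|(|\mathcal X|+1)$ times. The probability of rejection does not increase from one trajectory to the next.

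## 3 Layered Planning

We begin with what can be achieved efficiently. Call a set of trajectories *covering* if every local transition of every machine occurs in it. For each local transition $e$, fix a state $s^e$ of the whole domain in which $e$ was observed.

The *layered planner* gives each machine an independent, uniformly random level in $\{1,\dots,L\}$. It guesses that all links point to lower levels, and applies the familiar recursion for acyclic causal graphs [Williams and Nayak, 1997; Helmert, 2006].

The procedure $\mathrm{Set}(\ell,s)$ moves the machines of level at most $\ell$ to their states in $s$ and moves no other machine. For $\ell=0$ it does nothing. Otherwise it has two steps.

1. For each machine of level $\ell$, take a shortest path of local transitions from its current state to its state in $s$. For each transition $e$ on this path, call $\mathrm{Set}(\ell-1,s^e)$ and then apply the action of $e$.
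2. Call $\mathrm{Set}(\ell-1,s)$.

The planner chooses a legal goal state $s$, machine by machine, and returns the actions of $\mathrm{Set}(L,s)$. It needs only the trajectories and the grouping of variables and actions into machines.

**Theorem 1.** *Suppose that the machines are reversible with at most $S$ legal states each, the links have shape $H$, and the trajectories are covering. On every solvable problem, the layered planner returns a plan of length less than $(NS)^L$ that is valid with probability at least $\rho(H)-h^2/L$. For fixed $L$ it runs in polynomial time.*

**Proof:** Reversibility and coverage provide the required paths. A call of $\mathrm{Set}$ applies at most $N(S-1)$ actions itself and makes at most $N(S-1)+1\le NS$ recursive calls. Its maximum plan length $t_\ell$ therefore satisfies $t_\ell+1\le NS(t_{\ell-1}+1)$. The bounds on length and time follow.

Suppose that every link points to a lower level. When machine $u$ applies the action of $e$, both $u$ and all lower machines are in the same states as in $s^e$. Every true precondition of the action concerns one of these machines and held in $s^e$. So the plan is valid.

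The $h$ machines in the image of $\varphi$ receive distinct levels with probability at least $1-h^2/L$. Given this event, their order is uniform, so all links point to lower levels with probability $\rho(H)$. ∎

For an example, let robots $u$ and $v$ each service stations $P$ and $Q$. One robot may need the other to be present at some station, but we do not know which. If they tour the stations in the same order, they can move in step and satisfy every such requirement. The layered planner looks for no such coordination. In effect, it lets $v$ move freely and uses it to escort $u$, hoping that $v$ needs no escort itself. This succeeds about half of the time.

With many robots and restricted tours, coordination becomes a constraint satisfaction problem. The next section shows that efficient planners can then do essentially no better than escorting.

## 4 The Hardness of Learning to Plan

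**Definition 4 (Efficient environment).** An efficient environment consists of two randomized polynomial-time algorithms. The first maps $1^n$ to a nominal domain $\mathcal D$, a set of links $E$, and a key $\kappa$. The second uses these to sample a triple in $\mathcal D+E$. The first is run once, and the second is run $m+1$ times independently.

An *efficient planner* is a randomized polynomial-time algorithm with $m=\mathrm{poly}(n)$. It receives $1^n$, $\mathcal D$, the first $m$ triples, and the last problem. We write $\mathrm{ans}$ for the probability that it returns a plan and $\mathrm{succ}$ for the probability that it returns a valid plan, both over the whole experiment. It is *safe* if $\mathrm{succ}=\mathrm{ans}$.

#### Remarks on the task formulation

This task is easier than that of Stern and Juba. The planner is given all effects and all preconditions except the links, the distribution is efficiently samplable, and the planner may be tailored to the environment. Only $E$, $\kappa$ and the sampler's coins are hidden. We ignore the exponentially small error of sampling from finite sets with fair coins.

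#### Analysis of hardness

**Theorem 2.** *Assume that one-way functions exist, and fix $H$ and $\gamma>0$. There are a reversible machine $M$ with three variables and an efficient environment with the following properties.*

1. *The nominal domain consists of $N=\mathrm{poly}(n)$ copies of $M$, and the links have shape $H$.*
2. *Every trajectory follows a shortest plan, computed from the problem and $\kappa$ in polynomial time.*
3. *Each local transition occurs in a trajectory with probability $\Omega(1/N^2)$.*
4. *Every efficient planner satisfies*
$$\mathrm{succ}\le(\rho(H)+\gamma)\cdot\mathrm{ans}+o(1).$$

*If $M$ is not required to be reversible, the same holds with $\rho(H)$ replaced by $0$.*

**Proof Outline.** Lemma 1 wires the machines together so that they can agree everywhere on a yes-instance of an NP problem, and almost nowhere on a no-instance. Lemma 2 turns disagreement into tours that rarely meet. Lemma 3 shows that agreement yields a shortest plan that respects all candidate links. Lemma 4 shows that on a no-instance, a plan of any length does little more than order the machines. Finally, pseudorandomness prevents the planner from telling its problem from a no-instance.

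We use the following published results.

- **Pseudorandomness** [Håstad et al., 1999; Goldreich et al., 1986]. If one-way functions exist, so do a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{2n}$ and a pseudorandom function family $f_\kappa:\{0,1\}^n\to\{0,1\}^n$.
- **PCPs of proximity** [Ben-Sasson et al., 2006; see Chen and Williams, 2019, for this form]. For every $\beta>0$ there are $\eta>0$ and a polynomial-time map from circuits to 3CNF formulas over the circuit's inputs and auxiliary variables, with two properties. An accepted input can be extended to a satisfying assignment in polynomial time. If an input has relative Hamming distance at least $\beta$ from all accepted inputs, every extension violates at least an $\eta$ fraction of the clauses.
- **Parallel repetition** [Raz, 1998]. If a two-prover game has value at most $1-\eta$, its $R$-fold repetition has value at most $2^{-cR}$, where $c>0$ depends only on $\eta$ and the answer sizes.

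A *wiring* consists of a set $U$ of machines, each with *ports* $1,\dots,\Delta$, and a sequence of *junctions*. A junction contains one port from each of $h$ different machines, called its *members*. Every port lies in exactly one junction, and each machine's ports are numbered in the order of their junctions.

Given lists $\Lambda_u\subseteq[q]^\Delta$, a *choice* selects a vector $\lambda^u\in\Lambda_u$ for each $u\in U$. Port $p$ of $u$ then *shows* the symbol $\lambda^u_p$.

The next lemma combines universal factor graphs [Feige and Jozeph, 2012] with a multi-prover game in the style of Feige [1998]. We derive it because we need both a fixed wiring and efficiently computable choices.

**Lemma 1.** *Fix a language $Q\in\mathrm{NP}$, $h\ge2$ and $\delta>0$. For some constants $q$ and $\Delta$, one can compute in polynomial time from $x$ a wiring that depends only on $|x|$, and nonempty lists $\Lambda_u(x)$, such that:*

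*(a) from a witness for $x\in Q$, one can compute in polynomial time a choice in which the ports of each junction show a common symbol;*

*(b) if $x\notin Q$, then in every choice at most a $\delta$ fraction of the junctions have two ports showing the same symbol.*

**Proof:** Let $\mathrm{Enc}$ be a polynomial-time binary code of constant relative distance, whose length is at least that of an instance and a witness together. Consider the circuit that accepts $(X,x',w)$ when $X=\mathrm{Enc}(x')$ and $w$ witnesses $x'\in Q$. If $x\notin Q$, every input beginning with $\mathrm{Enc}(x)$ is at constant relative distance from the accepted inputs. Let $\psi$ be the PCP of proximity formula for this circuit. It depends only on $|x|$.

Replace each occurrence of a variable $X_i$ in $\psi$ by a fresh variable, and add a unit clause setting that variable to $\mathrm{Enc}(x)_i$. The resulting formula $\psi_x$ has at most four times as many clauses, and only its signs depend on $x$. A witness for $x$ efficiently yields a satisfying assignment.

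Conversely, read any assignment to $\psi_x$ as an assignment to $\psi$ with $X=\mathrm{Enc}(x)$. For each violated clause of $\psi$, either its copy in $\psi_x$ or one of its own unit clauses is violated. So if $x\notin Q$, every assignment violates a constant fraction of $\psi_x$.

The standard reductions of Papadimitriou and Yannakakis [1991] and Feige [1998] now give a formula with three distinct variables per clause and five occurrences per variable, while keeping a constant gap. They copy variables and add clauses without regard to signs, and they carry satisfying assignments forward efficiently.

Take the clause–variable game of this formula, repeated $R$ times. Its left vertices are $R$-tuples of clauses and have degree $3^R$. Its right vertices are $R$-tuples of variables and have degree $5^R$. This graph depends only on $|x|$. A left label consists of a satisfying assignment for each of the $R$ clauses. Each edge projects it to a right label in $[q]$, where $q=2^R$, and is satisfied if this is the label of its right end. A witness yields a labeling that satisfies all edges. For a large enough constant $R$, if $x\notin Q$ then no labeling satisfies more than a $\delta/h^2$ fraction.

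Create $h$ machines for each left vertex. For each right vertex and each tuple $(e_1,\dots,e_h)$ of edges at it, repetitions allowed, create a junction. Its $i$th port is a new port on the $i$th machine of the left end of $e_i$, and is associated with $e_i$. Each machine gets $\Delta=3^R5^{R(h-1)}$ ports. Its list contains, for each left label, the vector of that label's projections along the edges of its ports. Part (a) follows.

For (b), a choice gives $h$ left labelings $\alpha_1,\dots,\alpha_h$. Fix $i\ne j$, and label each right vertex by projecting $\alpha_j$ along a random incident edge. The expected fraction of edges satisfied by this labeling and $\alpha_i$ equals the fraction of junctions whose $i$th and $j$th ports agree. That fraction is therefore at most $\delta/h^2$. A union bound over the pairs completes the proof. ∎

From now on let $\delta=\gamma/2$ and $b=\lceil h^2/\gamma\rceil$. Call the $K=b^q$ elements of $[b]^q$ *stations*. For $\sigma\in[q]$, let $<_\sigma$ be the lexicographic order on stations in which coordinate $\sigma$ is compared in reverse. This is a simple variant of a construction of Beame et al. [2009].

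**Lemma 2.** *If $\sigma\ne\sigma'$, any set of stations on which $<_\sigma$ and $<_{\sigma'}$ agree has at most $K/b$ elements.*

**Proof:** Two stations that differ only in coordinate $\sigma$ are ordered oppositely. So the set contains at most one station for each setting of the other $q-1$ coordinates. ∎

**The machine.** For $\lambda\in[q]^\Delta$, the *tour* $\omega_\lambda$ is a sequence of length $\Delta K$. For $p=1,\dots,\Delta$ in turn, it lists the pairs $(p,t)$, with the stations $t$ in the order $<_{\lambda_p}$.

The machine $M$ has a controller $c$, a position $y$, and a flag $z$. Its actions are listed below, where $\Lambda$ ranges over the nonempty subsets of $[q]^\Delta$.

| Action | Preconditions | Effects |
|---|---|---|
| $\mathrm{begin}_{\Lambda,\lambda}$, for $\lambda\in\Lambda$ | $c=\mathrm{start}_\Lambda$ | $c=(\lambda,1),\ y=\omega_\lambda(1)$ |
| $\mathrm{work}_{p,t}$ | $y=(p,t),\ z=0$ | $z=1$ |
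| $\mathrm{next}_{\lambda,i}$, for $i<\Delta K$ | $c=(\lambda,i),\ z=1$ | $c=(\lambda,i+1),\ y=\omega_\lambda(i+1),\ z=0$ |
| $\mathrm{finish}_\lambda$ | $c=(\lambda,\Delta K),\ z=1$ | $c=\mathrm{end},\ y=\bot,\ z=0$ |
| $\mathrm{reset}_\Lambda$ | $c=\mathrm{end}$ | $c=\mathrm{start}_\Lambda$ |

The legal states $(c,y,z)$ are $(\mathrm{start}_\Lambda,\bot,0)$, $(\mathrm{end},\bot,0)$, and $((\lambda,i),\omega_\lambda(i),z)$ for $z\in\{0,1\}$. Every legal state can reach the end state and be reached from it, so $M$ is reversible. For the last claim of Theorem 2 we use the machine $M^-$ obtained by deleting the resets.

**The problems.** The domain $\mathcal D$ has one copy of the machine for each $u\in U$, and $n$ further *idle* copies. For $r\in\{0,1\}^n$, the problem $\Pi(x,r)$ starts each $u\in U$ at $\mathrm{start}_{\Lambda_u(x)}$. The idle machines encode $r$ by starting in one of two fixed legal states. The goal is $c_u=\mathrm{end}$ for all $u\in U$.

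**The links.** A *site* is a junction together with a station $t$. A member $u$, whose port in the junction is $p$, is *at the site* when $y_u=(p,t)$. Its *work at the site* is its action $\mathrm{work}_{p,t}$. For members $u\ne v$, the site's link from $u$ to $v$ makes $u$'s work at the site require that $v$ be at the site. Let $E^*$ contain all these links, for all sites.

To draw the true links $E$, choose a uniform site and a uniform bijection $\varphi$ from the vertices of $H$ to its members. Take the site's link from $\varphi(i)$ to $\varphi(j)$ for each arc $(i,j)$. Then $E\subseteq E^*$ has shape $H$.

**Lemma 3.** *Given a witness for $x\in Q$, one can compute in polynomial time a plan for $\Pi(x,r)$ that is valid and shortest in $\mathcal D+E$ for every $E\subseteq E^*$.*

**Proof:** Take the choice of Lemma 1(a) and process the junctions in order. At a junction with common symbol $\sigma$, process the stations in the order $<_\sigma$. For each station, first move every member to the site by one begin or next action, and then let every member work. At the end, let every machine in $U$ finish.

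Each machine meets its junctions in port order, so it follows exactly its chosen tour. All members are present whenever one of them works, so all links in $E^*$ are respected. Each machine in $U$ takes $2\Delta K+1$ actions, the minimum needed to reach its end state even in $\mathcal D$. ∎

**Lemma 4.** *Let $x\notin Q$ and fix any plan, of any length. Over the draw of $E$, the probability that the plan is valid for $\Pi(x,r)$ in $\mathcal D+E$ is at most $\rho(H)+\gamma$ for the machine $M$, and at most $\gamma$ for $M^-$.*

**Proof:** We may assume that the plan is valid in $\mathcal D$. Index its states by time. Each $u\in U$ completes a first tour $\omega_{\lambda^u}$ with $\lambda^u\in\Lambda_u(x)$, and these vectors form a choice.

For a member $u$ of a site, let $I_u$ be the interval of times during its first tour at which $u$ is at the site. Machine $u$ is never at the site before $I_u$, and it works at the site at some time in $I_u$. Say that two members *meet* at the site if their intervals intersect. Call the site *quiet* if no two members meet there.

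Fix two members of a junction, and a meeting time for each station at which they meet. These times are distinct, and both first tours visit those stations in the order of these times. If the two ports show different symbols, Lemma 2 thus allows at most $K/b$ such stations. By Lemma 1(b), the fraction of sites that are not quiet is at most

$$\delta+\binom h2\frac1b\le\gamma.$$

Now suppose that the plan respects the link from $u$ to $v$ at a quiet site. Then $v$ is at the site at some time in $I_u$. This time lies outside $I_v$, so it lies after $I_v$. For $M^-$ this is impossible, since $v$ never returns to the site. Hence the plan fails whenever the chosen site is quiet.

For $M$, it follows that $I_v$ precedes $I_u$. The $h$ disjoint intervals order the members, and the random bijection $\varphi$ turns this order into a uniform ordering of the vertices of $H$. The plan can be valid only if $j$ precedes $i$ for every arc $(i,j)$, which has probability $\rho(H)$. ∎

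**Proof of Theorem 2:** Let $Q$ be the image of $G$, and use the wiring for length $2n$. Draw $\kappa$ and $E$ independently. The sampler produces two kinds of triples.

- With probability $1-1/n$ it produces a *main* triple. It draws $r$ uniformly, sets $w=f_\kappa(r)$ and $x=G(w)$, and solves $\Pi(x,r)$ by Lemma 3.
- Otherwise it draws a machine and one of its local transitions uniformly, and starts that machine at the source of the transition. If the action is work at a site, the other members start at that site. All remaining machines start at their end states. The goal is the state reached by this one action.

The one-action plans respect $E^*$, and they are shortest because every action changes the state. They can be read off from their problems. The main plans can be computed from their problems and $\kappa$, because the initial state encodes $r$. Since $N\ge n$, properties 1–3 hold. The triples are also independent of $E$.

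Condition on the last triple being a main triple, and change the experiment in three steps.

1. Replace $f_\kappa$ by a random function.
2. In the last problem, replace $w$ by a fresh uniform string.
3. In the last problem, replace $x=G(w)$ by a uniform string of length $2n$.

Each experiment can be simulated in polynomial time, including the test of the returned plan in $\mathcal D+E$. The last trajectory is never needed. So steps 1 and 3 change the probabilities of answering and of succeeding negligibly, by the security of $f$ and $G$. Step 2 matters only if the last $r$ occurred earlier, which has probability at most $m2^{-n}$.

In the final experiment, $x\notin Q$ except with probability $2^{-n}$. Moreover, $E$ is independent of the problem and the planner's output. By Lemma 4, the success probability is at most $\rho(H)+\gamma$ times the answer probability, plus $2^{-n}$. For $M^-$ the factor is $\gamma$. Returning to the real experiment and removing the conditioning adds at most $1/n$ and a negligible term. ∎

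**Corollary 1.** *Assume that one-way functions exist, and take $\gamma<1/2$ in Theorem 2. In either environment, the conservative planner is safe and succeeds with probability at least $1-\epsilon$ from $O(N^2/\epsilon)$ trajectories, but every efficient safe planner has $\mathrm{ans}=o(1)$. In the reversible environment, some efficient planner has $\mathrm{succ}\ge\rho(H)-\gamma$, and every efficient planner has $\mathrm{succ}\le\rho(H)+\gamma+o(1)$.*

**Proof:** The first claim is (1) with $|A|,|\mathcal X|=O(N)$. A safe planner has $\mathrm{succ}=\mathrm{ans}$, and $\rho(H)\le1/2$, so property 4 forces $\mathrm{ans}=o(1)$. By property 3 and a union bound, $O(N^2\log(N/\gamma))$ trajectories are covering with probability at least $1-\gamma/2$. Now apply Theorem 1 with $L=\lceil2h^2/\gamma\rceil$. The final bound is property 4. ∎

Stern and Juba [2017, Section 4.2] observe that their planner solves nearly every problem that a resource-limited demonstrator solves. This presumes that the compiled problem can be solved. By Corollary 1, a safe polynomial-time learner may solve almost none of the problems, even when a polynomial-time demonstrator solves all of them optimally.

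### 4.1 Single-Variable Machines

A constant risk of failure remains when each machine is just a truck on a fixed road map. The causal graph of the true domain then has a single edge.

**Theorem 3.** *Assume that one-way functions exist. There are $\eta>0$ and an efficient environment, with copies of a fixed single-variable machine, one link, and shortest-plan trajectories, in which every efficient planner has $\mathrm{succ}\le(1-\eta)\cdot\mathrm{ans}+o(1)$.*

**Proof:** Apply Lemma 1 to the image of $G$, with $h=2$ and $\delta=1/2$. The locations are the depots $\mathrm{start}_\Lambda$, the towns $\lambda\in[q]^\Delta$, and $\mathrm{end}$. One-way roads lead from $\mathrm{start}_\Lambda$ to each $\lambda\in\Lambda$, and from each town to $\mathrm{end}$. Define $\Pi(x,r)$ as before, adding one truck per junction. This truck's list consists of the constant vectors, and it too must reach $\mathrm{end}$.

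There is a candidate link for each port $p$ of each $u\in U$ and each town $\lambda$. It makes $u$'s move from $\lambda$ to $\mathrm{end}$ require the truck of that port's junction to be at $(\lambda_p,\dots,\lambda_p)$. The true link is a uniform candidate.

Given the choice of Lemma 1(a), drive each truck in $U$ to its chosen town and each junction truck to the town of its common symbol. Then drive the trucks in $U$ to $\mathrm{end}$, followed by the junction trucks. This plan is shortest and respects every candidate.

If $x\notin Q$, the towns visited by any nominally valid plan give a choice in which at least half of the junctions show two different symbols. A junction truck visits only one town, so at least one of the $2q^\Delta$ candidates of each such junction is violated. The plan therefore fails with probability at least $\eta=1/(4q^\Delta)$. Sample only main triples, and apply the three steps in the proof of Theorem 2. ∎

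### 4.2 The Role of the Assumption

For efficient environments, the assumption cannot be weakened.

**Theorem 4.** *Let $c<1$. Suppose that, in some efficient environment, every efficient safe planner has $\mathrm{succ}\le c$ for all large $n$. Then one-way functions exist.*

**Proof:** Put $\epsilon=(1-c)/3$, and choose a polynomial $m$ that makes (1) at most $\epsilon$. Let $g$ map the environment's coins for the whole experiment to the planner's input and one extra bit. The bit is $1$ if the plan of the last triple solves the compiled problem.

If one-way functions do not exist, neither do weak one-way functions [Yao, 1982]. After the usual padding of input lengths, some efficient algorithm therefore inverts $g$ with probability at least $1-\epsilon$ for infinitely many $n$.

Consider the planner that runs this inverter on its input and the bit $1$, and recomputes the last trajectory from the preimage. It returns that plan only if the plan solves the compiled problem, so it is safe. For infinitely many $n$ it succeeds with probability at least $1-2\epsilon>c$, a contradiction. ∎

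For arbitrary distributions, as in the original formulation, a worst-case assumption is enough.

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $H$ and $\gamma>0$. There is a reversible machine $M$ such that no polynomial-time planner with polynomially many trajectories succeeds with probability at least $\rho(H)+\gamma$ for all nominal domains of copies of $M$, all links of shape $H$, and all distributions of shortest-plan trajectories with property 3. Without reversibility, the same holds with $\rho(H)$ replaced by $0$.*

**Proof:** Use the construction for Theorem 2 with $Q=\mathrm{SAT}$ and with $\gamma/4$ in place of $\gamma$. Write $\rho$ for $\rho(H)$ or $0$, as appropriate, and suppose that such a planner exists.

Define the *score* of a plan as its probability of being valid over the draw of $E$. Declining scores $0$. There are polynomially many draws, so scores can be computed in polynomial time. By Lemma 4, a score above $\rho+\gamma/4$ on $\Pi(x,0^n)$ certifies that $x$ is satisfiable.

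Let $Y$ be any nonempty set of satisfiable instances of length $n\ge4/\gamma$. Change the main triples to use $\Pi(x,0^n)$, with $x$ uniform in $Y$ and any witness. The expected score on main problems is at least $\rho+\gamma-1/n\ge\rho+3\gamma/4$. So the planner outputs a certificate with probability at least $\gamma/2$. By averaging, some fixed training set and coins certify at least a $\gamma/2$ fraction of $Y$.

Start with all satisfiable instances of length $n$, remove those certified, and repeat. After $O(n/\gamma)$ rounds none remain. The training sets and coins of these rounds are polynomial advice for deciding SAT, a contradiction. ∎

## 5 Related Work

Our results touch four lines of research.

**Safe action model learning.** The approach of Stern and Juba has been extended to lifted models [Juba et al., 2021], partial observability [Le et al., 2024], and conditional effects [Mordoch et al., 2024]. These works bound the cost of learning a model and leave planning to an external solver. The last also proves a lower bound on the number of trajectories. We know of no earlier threshold for the success of polynomial-time planners in this setting.

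**Planning with incomplete or structured models.** Nguyen et al. [2011] measure the robustness of a plan by its probability of success over the completions of a model. Our score is a quantity of this kind. Causal graphs with bounded components are a standard tractable case of planning [Chen and Giménez, 2010], and all our true domains have such graphs. The hardness arises because the links that *might* be present form a large graph.

**Learning from demonstrations.** Joshi et al. [2025] learn to give correct answers from a number of demonstrations logarithmic in the number of hypotheses. In our domains there are only polynomially many hypotheses and each is easy to plan for, yet no efficient method attains such a guarantee. The closest hardness result we know is that of Kosoy and Pathak [2026, Theorem 34]. They give robust bandit problems with efficient planning for each hypothesis but no efficient low-regret learner unless $\mathrm{NP}=\mathrm{RP}$. Their hypotheses encode vertex subsets, whereas ours can be single preconditions.

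**Hardness of approximation.** Lemmas 1 and 2 adapt the known constructions credited above. Ullman and Vadhan [2011] combined PCPs with cryptography in a similar spirit, to show that private synthetic data is hard to generate. Under the Unique Games Conjecture, a random ordering is an optimal approximation for ordering constraint problems [Guruswami et al., 2011]. Our threshold has the same form but does not need that conjecture, because the demonstrator can synchronize the machines instead of ordering them.

## 6 Conclusions

If one-way functions exist, the guarantee of the conservative planner cannot be made efficient from end to end. This holds even when the true domain can be solved in linear time, the demonstrations are shortest plans, and only one precondition is unknown. For reversible machines with covering trajectories, the limit is exactly $\rho(H)$, and guessing an order of the machines approaches it.

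Our machines grow as $\gamma$ shrinks, and the exact threshold for single-variable machines remains open. Our demonstrator also chooses among shortest plans adversarially. It would be useful to know which natural rules for making that choice keep safe planning tractable.
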